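# The Probability of Strong Faithfulness and $k$-Triangle-Faithfulness in Large Nonparametric Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for constraint-based causal discovery assume that conditional dependences are bounded away from zero. Such bounds are known to be improbable in linear Gaussian models. We show that in nonparametric models they hold with overwhelming probability.

Take any DAG with smooth positive conditional densities on $[0,1]$, and perturb each log-density by a small random wavelet series of smoothness $\alpha$. The probability that *some* conditioning set, at *some* value, brings the dependence between two given adjacent variables below $\lambda$ is at most $\exp(1-\lambda^{-1/\alpha}/B)$. Here $B$ is polynomial in the maximum degree, the smoothness bound and the inverse size of the perturbation. It does not otherwise depend on the number $p$ of variables. The exponent $1/\alpha$ is sharp. We also prove a bound free of $p$ for all d-connected pairs, in terms of the length of the connection.

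It follows that the Generalized $k$-Triangle-Faithfulness Assumption is typical. On graphs of bounded degree, the PC algorithm typically recovers the Markov equivalence class from $\mathrm{polylog}(p)$ samples. In contrast, we exhibit graphs of bounded degree on which linear Gaussian $k$-Triangle-Faithfulness typically requires $k\le\exp(-p/(C\log^2p))$.

## 1 Introduction

The Markov and Faithfulness assumptions do not permit uniformly consistent causal discovery [14]. Uniform consistency can be restored by assuming that dependences are not too small, as in Strong Faithfulness [8, 22] or $k$-Triangle-Faithfulness [18]. The value of these results depends on how often the assumptions are true.

Wang's thesis [20] takes two steps. It formulates a nonparametric version of $k$-Triangle-Faithfulness (see also [21]), and it studies the probability that the linear Gaussian version is violated. We ask for the probability of violation in the nonparametric case, and find that it behaves very differently.

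### 1.1 Background for Causal Discovery

Let $G=\langle V,E\rangle$ be a DAG with $p$ vertices, each having at most $\Delta$ neighbors. Write $\mathrm{pa}(c)$ for the parents of $c$. A Bayesian network on $G$ has joint density $\prod_c f_c(x_c\mid x_{\mathrm{pa}(c)})$. We call $f_c$ the **mechanism** of $c$, and write $f$ for other marginal and conditional densities.

**Active Walk:** Let $u\ne v$ and $S\subset V\setminus\{u,v\}$. A walk from $v$ to $u$ is a sequence of adjacent vertices, with repetitions allowed. It is *active* given $S$ if every collider on it is in $S$ and no non-collider on it is in $S$.

An active walk exists exactly when $u$ and $v$ are d-connected given $S$ [15]. Let $\ell(u,v\mid S)$ be the smallest number of edges in an active walk, with $\ell=\infty$ if there is none.

**Conditional Dependence:** For a value $z$ of $X_S$, put
$$D(u,v\mid S,z)=\iint\big|f(x_u,x_v\mid z)-f(x_u\mid z)f(x_v\mid z)\big|\,dx_u\,dx_v .$$
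The dependence measure $\epsilon_{u,v\mid S}$ of [20] is the average of $D$ over $z$. We bound the smaller quantity
$$\mu(u,v\mid S)=\min_z D(u,v\mid S,z).$$

### 1.2 The Faithfulness Assumptions

**$\lambda$-Strong Faithfulness:** $\epsilon_{u,v\mid S}\ge\lambda$ whenever $\ell(u,v\mid S)<\infty$. In the Gaussian case the absolute partial correlation is used in place of $\epsilon$.

The PC algorithm [17] needs only the cases with $\ell\le2$. These are quantitative forms of Adjacency- and Orientation-Faithfulness [13].

For an edge $v\to u$, call $S$ *admissible* if some vertex $w$ adjacent to both $u$ and $v$ makes the walk $\langle v,w,u\rangle$ active given $S$.

**$k$-Triangle-Faithfulness** [18]**:** For every edge $v\to u$ with linear coefficient $a_{vu}$ and every admissible $S$, $|\rho(u,v\mid S)|\ge k|a_{vu}|$.

**Generalized $k$-Triangle-Faithfulness** [20]**:** Let $e_S(v\to u)$ be the maximum, over $z,x,x'$, of the $L^1$ distance between the densities of $X_u$ given $(X_v,X_S)=(x,z)$ and given $(X_v,X_S)=(x',z)$. For every edge and every admissible $S$,
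$$e_S(v\to u)\ge k\,e_{\mathrm{pa}(u)\setminus\{v\}}(v\to u).$$

Exact unfaithfulness has measure zero in linear Gaussian and discrete models [11, 17]. Uhler et al. [19] showed that linear Gaussian models are nevertheless very often close to unfaithful, and Lin et al. [9] refined the volume asymptotics. Spirtes and Zhang [18] left open whether their weaker assumption is much more probable. Wang [20] gave bounds and simulations for that question.

For nonparametric models, the closest result is that of Boeken, Forré and Mooij [2]. They show that faithful networks form an open and dense set. This gives neither a margin $\lambda$ nor a probability. Nonparametric finite-sample analyses such as [6] take a margin as an assumption.

### 1.3 Overview

Each pair of variables has $2^{p-2}$ conditioning sets, and each nonempty set has a continuum of values. A union bound over them cannot give an estimate free of $p$.

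We use a local certificate instead. For an edge $v\to u$ and a test function $\psi$, we construct $\varphi$ such that
$$\mathbb E[\varphi(X_u)\mid\text{all other variables}]\approx\psi(X_v)$$
uniformly. Then, under *every* conditioning, the covariance of $\varphi(X_u)$ and $\psi(X_v)$ is close to the variance of $\psi(X_v)$. Hence it cannot cancel.

Several ingredients have precedents. The function $\varphi$ resembles the bridge functions of proximal causal inference [12], and its existence is related to the genericity of completeness [1]. We build it by correlating with a known random pattern, as in spread-spectrum watermarking [4]. Randomly perturbing an arbitrary instance is the method of smoothed analysis [16].

Section 2 constructs the certificates. Section 3 proves the main bounds, Theorems 3.2 and 3.5, and compares them with the linear case. Section 4 treats the PC algorithm. Auxiliary lemmas are proved in the Appendix.

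## 2 Nonparametric Case

### 2.1 Random Mechanisms

As in [20], all variables take values in $[0,1]$. Fix a non-integer $\alpha>1$. Let $\|F\|_\alpha$ be the Hölder norm, and let $\|F\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant. For a function of several variables, $\|F\|_\alpha$ is the largest norm obtained by varying one coordinate and fixing the rest.

Fix a sufficiently smooth orthogonal wavelet basis $\{\psi_m\}$ of $L^2[0,1]$, as constructed in [3]. Each $\psi_m$ has a *frequency* $N_m$, which is a power of two. For each frequency $N\ge N_0$ there are $N$ wavelets $\psi_{N,1},\dots,\psi_{N,N}$. At frequency $N_0$ there are also $N_0$ scaling functions. Normalize so that $\int\psi_m^2=1/N_m$.

The letter $C$ denotes constants that depend only on $\alpha$ and the basis. We use three standard facts [7, Section 4.3].

- **(W1)** $|\psi_m|\le C$. The wavelet $\psi_{N,j}$ has integral zero and is supported within distance $C/N$ of $j/N$.
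- **(W2)** The coefficient $N_m\int F\psi_m$ has absolute value at most $C\|F\|_\alpha N_m^{-\alpha}$, and at most $C\|F\|_{\rm Lip}N_m^{-1}$.
- **(W3)** $\|\sum_m b_mN_m^{-\alpha}\psi_m\|_\alpha\le C\sup_m|b_m|$.

In particular, the expansion of a Lipschitz function converges uniformly.

**Randomly Perturbed Network:** Let $h_c^0(x_c,x_{\mathrm{pa}(c)})$ be arbitrary functions with $\|h^0_c\|_\alpha\le M$, and let $0<\eta\le1$. The mechanisms are $f_c=e^{h_c}/\int e^{h_c}dx_c$, where
$$h_c=h_c^0+\eta\sum_A\ \sum_{(m_i)_{i\in A}}\xi_{c,A,m}\prod_{i\in A}N_{m_i}^{-\alpha}\psi_{m_i}(x_i).\tag{1}$$
Here $A$ ranges over the sets consisting of $c$ and one or two of its parents. The coefficients $\xi$ are independent and uniform on $[-1,1]$.

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the coefficients, and $\mathbb E$ for expectation within a network. Thus $\mathbf P$ is normalized volume on a cube of coefficients, as in [19, 20]. All densities are positive and continuous, so conditional expectations are defined everywhere.

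***Example.*** The choice $h_c^0=-\frac12(x_c-\sum_i a_{ic}x_i)^2$ gives perturbations of linear Gaussian mechanisms truncated to $[0,1]$. The unperturbed network is allowed to be unfaithful. The function $h^0$ may also be random and independent of $\xi$. For bounded $\Delta$ this covers the uniform wavelet prior with interactions of all orders: put the remaining terms into $h^0$.

Set
$$L=2+\Delta+M+1/\eta .$$
**The letter $B$ denotes a quantity of the form $L^C$.** Both $B$ and $C$ may increase from one occurrence to the next. A hypothesis such as $K\ge B$ refers to a sufficiently large exponent.

**Lemma 2.1.** *The following hold for all values of the coefficients in $[-1,1]$.*

1. *The logarithm of every marginal or conditional density is $B$-Lipschitz in each coordinate.*
2. *For $a\notin S$, the density of $X_a$ given $X_S=z$ lies between $e^{-B}$ and $B$ and has Lipschitz norm at most $B$.*
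3. *If $S=V\setminus\{a\}$, this density has Hölder norm at most $B$ in $x_a$, and it depends on at most $\Delta^2$ coordinates of $z$.*

So these networks satisfy the TV Smoothness and Non-Zero assumptions of [20].

**Lemma 2.2.**

1. *Let $\Lambda$ be a linear functional with $|\Lambda(F)|\le C\|F\|_\infty$, and let $K\ge2$. If $|\Lambda(\varphi)|\ge\|\varphi\|_{\rm Lip}/K>0$ for some $\varphi$, then $|\Lambda(\psi_m)|\ge1/(CK^2)$ for some $m$ with $N_m\le CK$.*
2. *For every $x\in[0,1]$ and $N\ge N_0$, some wavelet $\chi$ of frequency between $N$ and $CN$ has $|\chi(x)|\ge1/C$.*

Both lemmas are proved in the Appendix.

### 2.2 A Single Variable Imitates Its Neighbors

Write $X_{-a}$ for all variables other than $X_a$.

**Pattern:** A pattern at a vertex $a$ consists of:

- a vertex $c$ that is $a$ or a child of $a$;
- a set $A\ni a$ occurring in (1) for $c$;
- a product $e$ of one basis function for each variable in $A\setminus\{a\}$;
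- a function $g(x_a)$ that is either $1$ or a basis function.

Its *score* is $s=gr$, where
$$r=e\quad\text{if }c=a,\qquad r=e-\mathbb E[e\mid X_{\mathrm{pa}(c)}]\quad\text{if }c\ne a.$$
Its *size* is $\Theta=\Theta_e\Theta_g$, where $\Theta_e$ and $\Theta_g$ are the products of $N_m^\alpha$ over the basis functions in $e$ and in $g$.

**Imitation:** A function $\varphi(x_a)$ *$\delta$-imitates* $s$ if
$$\big|\mathbb E[\varphi(X_a)-s\mid X_{-a}=y]\big|\le\delta\quad\text{for every }y.$$

**Lemma 2.3.** *Fix a pattern at $a$, $0<\delta\le1$ and $t\ge1$. Let $N\ge Bt(\Theta/\delta)^3$ be a power of two. With probability at least $1-e^{-t}$, the score is $\delta$-imitated by a function $\varphi$ with*
$$\|\varphi\|_\infty\le B\Theta N^\alpha,\qquad\|\varphi\|_{\rm Lip}\le B\Theta N^{2\alpha}.$$

*Proof.* Let $\xi_1,\dots,\xi_N$ be the coefficients in $h_c$ that belong to the terms $\psi_{N,j}(x_a)\,e$. Condition on all other coefficients. Put
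$$W=\sum_{j=1}^N\xi_j\psi_{N,j},\qquad\sigma=\frac{\eta}{\Theta_eN^\alpha},\qquad\varphi=\frac{3gW}{\sigma}.$$
The functions $W,e,g$ are bounded by $C$. By (W3), $\|W\|_\alpha\le CN^\alpha$ and $\|g\|_\alpha\le C\Theta_g$. This gives the bounds on $\varphi$.

*Step 1: expansion.* A tilde marks objects of the network in which $\xi_1,\dots,\xi_N$ are replaced by zero. Thus $h_c=\tilde h_c+\sigma W(x_a)e$. Fix $y$. Let $\pi$ be the density of $X_a$ given $X_{-a}=y$, and write $\pi[F]=\int F\pi\,dx_a$.

If $c\neq a$, then
$$\frac{f_c}{\tilde f_c}=\frac{\exp(\sigma We)}{\int\tilde f_c\exp(\sigma We)\,dx_c}=1+\sigma W\tilde r+O(\sigma^2).$$
If $c=a$, the same expansion holds up to a factor that does not depend on $x_a$. No other mechanism changes. In both cases, therefore,
$$\pi=\tilde\pi\,\big(1+\sigma W\tilde r-\sigma\tilde\pi[W\tilde r]+O(\sigma^2)\big),\qquad r=\tilde r+O(\sigma),$$
with implied constants $C$. Put $U=\tilde\pi[gW]$ and $Q=\tilde\pi[W^2\tilde s]$. Then
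$$\pi[gW]=U(1+O(\sigma))+\sigma Q+O(\sigma^2),\qquad\pi[s]=\tilde\pi[\tilde s]+O(\sigma).$$
Hence
$$|\pi[\varphi-s]|\le C|U|/\sigma+\big|3Q-\tilde\pi[\tilde s]\big|+C\sigma.\tag{2}$$

*Step 2: concentration for fixed $y$.* Neither $\tilde\pi$ nor $\tilde s$ depends on $\xi_1,\dots,\xi_N$. By Lemma 2.1 and (W2),
$$\big|\tilde\pi[g\psi_{N,j}]\big|\le B\Theta_gN^{-\alpha-1}.$$
So $U/\sigma$ is a sum of $N$ independent centered terms, each bounded by $B\Theta/N$. Hoeffding's inequality gives
$$\mathbf P\big(C|U|/\sigma>\delta/8\big)\le2\exp\big(-N\delta^2/(B\Theta^2)\big).$$

Changing one $\xi_j$ changes $W^2$ by at most $C$, on an interval of length at most $C/N$. It therefore changes $Q$ by at most $B/N$. McDiarmid's inequality gives
$$\mathbf P\big(3|Q-\mathbf EQ|>\delta/8\big)\le2\exp(-N\delta^2/B).$$

To compute the mean, let $F=\tilde s\tilde\pi$, as a function of $x_a$. Since $e$ does not involve $x_a$, Lemma 2.1 gives $\|F\|_{\rm Lip}\le B\Theta_g$. Using $\mathbf E\xi_j^2=1/3$ and (W1),
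$$3\mathbf EQ=\sum_j\int\psi_{N,j}^2F=\frac1N\sum_jF(j/N)+O(B\Theta/N)=\tilde\pi[\tilde s]+O(B\Theta/N).$$
By the choice of $N$, this error and the term $C\sigma$ in (2) total at most $\delta/4$. Consequently, for some $B_1=L^C$,
$$\mathbf P\big(|\pi[\varphi-s]|>\delta/2\big)\le4\exp\big(-N\delta^2/(B_1\Theta^2)\big).\tag{3}$$

*Step 3: all $y$.* The quantity $\pi[\varphi-s]$ depends only on the at most $\Delta^2$ coordinates of $y$ in the Markov blanket of $a$. By Lemma 2.1 and (W3), it is $B\Theta N^\alpha$-Lipschitz in each of them. So it suffices to bound it by $\delta/2$ on a fixed grid of at most $N^{C\Delta^2}$ points.

The hypothesis on $N$ implies
$$N\delta^2/\Theta^2\ge\max\big(Bt,\;B^{2/3}N^{1/3}\big).$$
If the $B$ in the hypothesis is large enough, the union bound of (3) over the grid is at most $e^{-t}$. $\square$

## 3 Upper and Lower Bounds on the Probability of Violation

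Fix $v$, a set $S\not\ni v$ and a value $z$. Write $\mathbb E_z$ for expectation given $X_S=z$. Let $H$ be a function of $X_v$ with $|H|\le C$ and $\mathbb E_zH=0$. For $b\notin S$, define
$$\Lambda_b(\varphi)=\mathbb E_z[H\varphi(X_b)],\qquad
\Lambda^\circ_b(\varphi)=\mathbb E_z\Big[H\big(\varphi(X_b)-\mathbb E[\varphi(X_b)\mid X_{\mathrm{pa}(b)}]\big)\Big].$$

We use two observations, both for $a\notin S\cup\{v\}$. First, $\Lambda_a(\varphi)$ is a conditional covariance, so
$$|\Lambda_a(\varphi)|\le C\|\varphi\|_\infty\,D(a,v\mid S,z).\tag{4}$$
Second, $H$ and $X_S$ are functions of $X_{-a}$. So if $\varphi(x_a)$ $\delta$-imitates $s$, then
$$|\Lambda_a(\varphi)-\mathbb E_z[Hs]|\le C\delta.\tag{5}$$

From now on $H$ is chosen by the following lemma.

**Lemma 3.1.** *There is a frequency $N_1\le B$, depending only on $L$, with this property. For all $v,S,z$, there is a wavelet $\psi$ of frequency $N_1$ such that $H=\psi(X_v)-\mathbb E_z\psi(X_v)$ gives*
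$$\Lambda_v(\psi)\ge\frac1{6N_1},\qquad\Lambda_v^\circ(\psi)\ge\frac1{6N_1}.$$

*Proof.* The density of $X_v$ given $z$ is at least $1$ somewhere. By Lemma 2.1, it is at least $1/3$ on an interval $I$ of length $1/B$. If $N_1$ is a large enough quantity of order $B$, some wavelet $\psi$ of frequency $N_1$ is supported in $I$. Since $\int_I\psi=0$,
$$\Lambda_v(\psi)=\mathbb E_zH^2\ge\tfrac13\int_I\big(\psi-\mathbb E_z\psi(X_v)\big)^2\ge\frac1{3N_1}.$$
By Lemma 2.1 and (W2), $|\mathbb E[\psi(X_v)\mid X_{\mathrm{pa}(v)}]|\le BN_1^{-2}$. Enlarging $N_1$ makes $|\Lambda_v(\psi)-\Lambda_v^\circ(\psi)|\le1/(6N_1)$. $\square$

### 3.1 Upper Bound for Adjacent Variables

**Theorem 3.2.** *For every DAG, every edge $v\to u$ and every $t\ge1$,*
$$\mathbf P\Big(\min_{S\subset V\setminus\{u,v\}}\mu(u,v\mid S)<\frac1{Bt^\alpha}\Big)\le e^{-t}.$$

*Proof.* For each wavelet $\psi$ of frequency $N_1$, take the pattern at $u$ with $c=u$, $A=\{u,v\}$, $e=\psi(x_v)$ and $g=1$. Its score is $\psi(X_v)$ and its size is at most $B$.

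Apply Lemma 2.3 with $t+\log N_1$ in place of $t$. Choose $\delta$ so that the right side of (5) is $1/(12N_1)$. We can take $N\le Bt$. With probability at least $1-e^{-t}$, all $N_1$ scores are then imitated by functions bounded by $Bt^\alpha$.

This event does not refer to $S$ or $z$. Suppose that it occurs, and let $S$ and $z$ be arbitrary. Take $\psi$ from Lemma 3.1, and let $\varphi$ imitate it. By (5), $\Lambda_u(\varphi)\ge1/(12N_1)$. By (4), $D(u,v\mid S,z)\ge1/(Bt^\alpha)$. $\square$

**Corollary 3.3.** *If $G$ has $n_\triangle$ triangles, the Generalized $k$-Triangle-Faithfulness Assumption is violated with probability at most*
$$9\,n_\triangle\exp\big(-k^{-1/\alpha}/B\big).$$

*Proof.* By convexity, $D(u,v\mid S,z)\le e_S(v\to u)$. Also $e_S(v\to u)\le2$ for every $S$. A violation therefore gives $\min_S\mu(u,v\mid S)<2k$ on one of at most $3n_\triangle$ edges. Put $t=(2Bk)^{-1/\alpha}$. For each edge the probability is at most $e^{1-t}$, by Theorem 3.2 if $t\ge1$ and trivially otherwise. $\square$

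***Example.*** In a complete DAG all pairs are adjacent. Suppose that $M$ and $1/\eta$ are polynomial in $p$, and take $t=3\log p$. With probability at least $1-1/p$, the network is $\lambda$-strongly faithful with $\lambda=1/\mathrm{poly}(p)$, although this imposes exponentially many inequalities.

### 3.2 Lower Bound for Adjacent Variables

The exponent $\alpha$ in Theorem 3.2 cannot be improved.

**Theorem 3.4.** *Suppose $h^0=0$. For every edge $v\to u$ and $0<\lambda\le1/e$, with $S=\mathrm{pa}(u)\setminus\{v\}$,*
$$\mathbf P\big(\epsilon_{u,v\mid S}\le\lambda\big)\ge\exp\big(-B\lambda^{-1/\alpha}\log^5(1/\lambda)\big).$$
*Consequently, if $L$ is fixed and $|E|\to\infty$, the minimum of $\epsilon_{u,v\mid S}$ over all edges and all $S$ is $(\log|E|)^{-\alpha+o(1)}$ in probability.*

*Proof.* Consider the terms of $h_u$ that involve $x_v$, and group them by the product $2^j$ of their frequencies. Group $j$ has at most $B(j+1)^22^j$ terms. By (W1), its sum is bounded by $B(j+1)^22^{-j\alpha}$ times the largest $|\xi|$ in the group.

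Let $R\ge3$, and require $|\xi|\le R^{-\alpha}$ in all groups with $2^j\le R$. This event has probability at least $\exp(-BR\log^3R)$. On it, the terms involving $x_v$ sum to at most $\delta=BR^{-\alpha}\log^2R$ in absolute value. Changing $x_v$ then changes $f_u$ by a factor of at most $e^{4\delta}$, so $\epsilon_{u,v\mid S}\le e^{4\delta}-1$. Taking $R=B\lambda^{-1/\alpha}\log^2(1/\lambda)$, with $B$ large, proves the inequality.

These events are independent for edges with different heads, and there are at least $|E|/\Delta$ heads. For fixed $0<\alpha'<\alpha$ and $\lambda=(\log|E|)^{-\alpha'}$, each event has probability $|E|^{-o(1)}$. So one of them occurs with probability tending to one. The matching bound is Theorem 3.2 with $t=2\log|E|$. $\square$

### 3.3 Upper Bound for All d-Connected Variables

**Theorem 3.5.** *There is $\gamma>1$, depending only on $\alpha$ and the basis, with the following property. For every DAG, every vertex $v$ and every $t\ge1$, with probability at least $1-e^{-t}$,*
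$$\mu(u,v\mid S)\ge(Lt)^{-\gamma^{\ell(u,v\mid S)}}$$
*simultaneously for all $u$ and $S$ such that $u$ and $v$ are d-connected given $S$.*

The proof moves a certificate along an active walk. We need two definitions.

**Visible Functional:** $\Lambda$ is *$K$-visible* if $|\Lambda(\psi_m)|\ge1/K$ for some $m$ with $N_m\le K$.

**Good Vertex:** A vertex $a$ is *$K$-good* if, for every pattern at $a$ whose frequencies are at most $K^2$, the score is $K^{-2}$-imitated by some $\varphi$ with $\|\varphi\|_{\rm Lip}\le K^\kappa$.

We now fix the constant $\kappa$. There are at most $C\Delta^2K^6$ such patterns, each of size at most $K^{6\alpha}$. For $K\ge B$, Lemma 2.3 applies to each of them with $t=2K$ and some $N\le K^C$. A union bound shows that, for a suitable $\kappa$ depending only on $\alpha$,
$$\mathbf P(a\text{ is not }K\text{-good})\le e^{-K}\qquad(K\ge B).\tag{6}$$
Put $\gamma_0=2\kappa+3$.

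**Lemma 3.6.** *Let $K\ge B$, $b\notin S$ and $a\notin S\cup\{v\}$. Suppose that $a$ is $K$-good.*

1. *If $b\to a$ and $\Lambda_b$ is $K$-visible, then $\Lambda_a$ is $K^{\gamma_0}$-visible.*
2. *If $b\leftarrow a$ and $\Lambda_b^\circ$ is $K$-visible, then $\Lambda_a$ and $\Lambda_a^\circ$ are $K^{\gamma_0}$-visible.*
3. *If $b\to c\leftarrow a$ with $c\in S$, and $\Lambda_b$ is $K$-visible, then $\Lambda_a$ and $\Lambda_a^\circ$ are $K^{\gamma_0}$-visible. Here $a=b$ is allowed.*

*Proof.* Let $\psi$ be the basis function that witnesses visibility at $b$. In each case we find a pattern at $a$, with frequencies at most $K^2$, such that
$$|\mathbb E_z[Hs]|\ge1/(CK).\tag{7}$$

In case 1, take $c=a$, $e=\psi(x_b)$ and $g=1$. Then $\mathbb E_z[Hs]=\Lambda_b(\psi)$.

In case 2, take $c=b$, $e=\psi(x_b)$ and $g=1$. Then $\mathbb E_z[Hs]=\Lambda_b^\circ(\psi)$.

In case 3, Lemma 2.2 gives a wavelet $\chi$ of frequency between $K^{3/2}$ and $CK^{3/2}\le K^2$, with $|\chi(z_c)|\ge1/C$. If $a\ne b$, take $e=\psi(x_b)\chi(x_c)$ and $g=1$. If $a=b$, take $e=\chi(x_c)$ and $g=\psi$. Either way,
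$$s=\psi(X_b)\big(\chi(X_c)-\mathbb E[\chi(X_c)\mid X_{\mathrm{pa}(c)}]\big).$$
Since $f_c\le B$, the inner expectation has absolute value at most $BK^{-3/2}$. Therefore
$$\mathbb E_z[Hs]=\chi(z_c)\Lambda_b(\psi)+O(BK^{-3/2}),$$
and (7) holds for $K\ge B$.

Now let $\varphi$ imitate $s$ as in the definition of a good vertex. By (5) and (7), $|\Lambda_a(\varphi)|\ge1/(CK)$.

In cases 2 and 3, the vertex $c$ of the pattern is a child of $a$. By the Markov condition, $s$ has mean zero given the non-descendants of $c$. These include $\mathrm{pa}(a)$, so $\mathbb E[s\mid X_{\mathrm{pa}(a)}]=0$. Imitation then gives
$$\big|\mathbb E[\varphi(X_a)\mid X_{\mathrm{pa}(a)}]\big|\le K^{-2}$$
everywhere. Hence $|\Lambda_a^\circ(\varphi)|\ge1/(CK)$ as well.

Finally, apply part 1 of Lemma 2.2 with $CK^{\kappa+1}$ in place of $K$. $\square$

*Proof of Theorem 3.5.* Let $K_0=Bt$ and $K_{i+1}=K_i^{\gamma_0}$. Take $B$ large enough for (6) and Lemma 3.6, and so that $K_0\ge\max(6N_1,\;t+1+2\log L)$.

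Consider the event that, for every $i\ge0$, all vertices within distance $2i+2$ of $v$ are $K_i$-good. Since $K_i\ge(i+1)K_0$, it fails with probability at most
$$\sum_{i\ge0}L^{2i+2}e^{-K_i}\le\sum_{i\ge0}e^{-(i+1)(t+1)}\le e^{-t}.$$
Suppose that it occurs. Fix $u,S,z$ and a shortest active walk from $v$ to $u$, with $\ell$ edges. The walk never returns to $v$, since otherwise it could be shortened.

The visits of the walk to vertices outside $S$ divide it into at most $\ell$ steps. Each step goes from some $b$ to some $a$ and has one of the three forms in Lemma 3.6. A step of form 2 cannot follow a step of form 1, since this would create a collider outside $S$.

By Lemma 3.1, both $\Lambda_v$ and $\Lambda_v^\circ$ are $K_0$-visible. We can therefore apply Lemma 3.6 to each step in turn, using $K_i$ at step $i+1$. It follows that $\Lambda_u$ is $K_\ell$-visible. By (4),
$$D(u,v\mid S,z)\ge C^{-1}(Bt)^{-\gamma_0^\ell}.$$
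Since $\ell\ge1$ and $L\ge2$, this is at least $(Lt)^{-\gamma^\ell}$ for a sufficiently large constant $\gamma$. $\square$

The theorem also applies when some variables are latent, or are held fixed by selection. In that case $\ell$ is measured in the full graph, and the selection variables are included in $S$.

### 3.4 Lower Bound in the Linear Gaussian Case

We now show that no analogue of Corollary 3.3 holds for linear models. As in [19, 20], the errors are standard Gaussian and the edge coefficients are independent and uniform on $[-1,1]$. In this subsection $C$ is an absolute constant.

**Theorem 3.7.** *For all large $p$ there is a DAG with $p$ vertices, maximum degree $11$ and at most $\log p$ triangles for which the following holds. With probability tending to one, $k$-Triangle-Faithfulness fails for every*
$$k>\exp\big(-p/(C\log^2p)\big).$$

On the same graphs, with $L$ fixed, Corollary 3.3 gives the generalized assumption with $k=(\log\log p)^{-\alpha}/B$, with probability tending to one.

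*Proof.* Start from the triangle $X\to Y\to Z$, $X\to Z$, and put $\theta=a_{YZ}a_{XZ}/a_{XY}$. Make $Y$ and $Z$ the roots of two disjoint complete $9$-ary trees of depth $r$, with all edges directed toward the root.

Give each tree vertex $i$ a *weight* $w_i$, the product of the squared coefficients on its path to the root. The roots have weight $1$. Let $\tau_Y$ be the total weight of the tree of $Y$. For a set $U$ of leaves of the tree of $Z$, let $\tau_Z(U)$ be the weight of $U$ plus the weight of all non-leaves of that tree.

Condition on the leaves of the tree of $Z$ that are not in $U$. Then $(X,Y,Z)$ follows a linear model on the triangle with error variances $1,\tau_Y,\tau_Z(U)$. Its precision matrix $\Omega$ satisfies
$$\Omega_{XX}\ge1,\qquad\Omega_{YY}\ge\frac1{\tau_Y},\qquad\Omega_{XY}=-\frac{a_{XY}}{\tau_Y}+\frac{a_{YZ}a_{XZ}}{\tau_Z(U)}.$$
Let $S$ consist of the conditioned leaves and $Z$. This set is admissible for $X\to Y$. Since $\tau_Y,\tau_Z(U)\ge1$,
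$$|\rho(X,Y\mid S)|=\frac{|\Omega_{XY}|}{\sqrt{\Omega_{XX}\Omega_{YY}}}\le|a_{XY}|\,\big|\tau_Z(U)-\theta\tau_Y\big|.\tag{8}$$

We use the following lemma, proved in the Appendix.

**Lemma 3.8.** *For all large $r$, with probability at least $1/C$, some $U$ satisfies $|\tau_Z(U)-\theta\tau_Y|\le\exp(-9^r/(Cr))$.*

Take $\lfloor\log p\rfloor$ disjoint copies of the construction, with $r$ as large as possible, and add isolated vertices to reach $p$. Then $9^r/r\ge p/(C\log^2p)$. The copies are independent, so with probability tending to one the event of Lemma 3.8 occurs in one of them. Now apply (8). $\square$

## 4 Uniform Consistency in the Inference of Structure

Let $p\ge2$ and $0<\beta\le1/2$, and put
$$\lambda=\big(L\log(p/\beta)\big)^{-\gamma^2}.$$
Run the PC algorithm with conditioning sets of size at most $\Delta$. To test $X_u\perp X_v\mid X_S$, compute $\epsilon_{u,v\mid S}$ for the histogram of the sample, with bins of side about $\lambda/B$. Accept independence if the value is below $\lambda/2$.

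**Theorem 4.1.** *For every DAG and every $h^0$, there is a set of networks of probability at least $1-\beta$ with the following property. For each network in the set and each sample size $n\ge(B/\lambda)^{\Delta+4}$, the algorithm returns the true Markov equivalence class, except with sampling probability at most*
$$p^{\Delta+2}\exp(-n\lambda^2/C).$$
*In particular, if $L$ is fixed and $\beta=1/p$, then $n=\mathrm{polylog}(p)$ makes this at most $1/p$.*

*Proof.* Apply Theorem 3.5 to every vertex with $t=\log(p/\beta)$. With probability at least $1-\beta$, we have $\epsilon_{u,v\mid S}\ge\lambda$ whenever $\ell(u,v\mid S)\le2$. Fix such a network.

Let $q$ be the density of $d\le\Delta+2$ variables, and let $\hat q$ be its histogram estimate. By Lemma 2.1, we can choose the bins so that $q$ varies by a factor of at most $1+\lambda/100$ on each. The $L^1$ bias is then at most $\lambda/100$. The expected $L^1$ sampling error is at most $\sqrt{(B/\lambda)^d/n}\le\lambda/100$, if the $B$ in the sample size is large enough.

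Changing one observation changes $\|\hat q-q\|_1$ by at most $2/n$. By McDiarmid's inequality and a union bound, $\|\hat q-q\|_1\le\lambda/10$ for all these marginals, outside an event of the stated probability.

Write $q_{uS}$ for a marginal and $q_{v\mid S}$ for a conditional density, defined arbitrarily on empty bins. Then
$$\|q_{uS}q_{v\mid S}-\hat q_{uS}\hat q_{v\mid S}\|_1\le\|q_{uS}-\hat q_{uS}\|_1+\|q_S-\hat q_S\|_1+\|q_{vS}-\hat q_{vS}\|_1.$$
So each test statistic is within $4\lambda/10$ of its true value. The tests accept every d-separation, and reject whenever $\ell\le2$.

Hence no true edge is removed. Every non-adjacent pair is d-separated by the parents of one of its members, so its edge is removed. For an unshielded triple $\langle u,w,v\rangle$, the recorded separating set must block the walk through $w$, since otherwise $\ell\le2$. It therefore contains $w$ exactly when $w$ is a non-collider. The skeleton and the unshielded colliders are correct, and they determine the equivalence class. $\square$

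## 5 Discussion

A linear edge has one parameter, and among exponentially many conditioning sets there may be one that nearly cancels it. A random nonparametric edge has independent parameters at every scale, and a single local event protects it against all conditioning sets. Volume calculations for linear Gaussian models are therefore a poor guide to nonparametric ones.

The results have limits. The constants are large and have not been optimized. Some decay in $\ell$ is unavoidable in Theorem 3.5, because dependence decays exponentially along a chain, but we do not know whether the doubly exponential bound can be improved. The proof uses perturbations of finite smoothness with product weights. It does not cover analytic priors, or priors confined to additive noise models. It also uses the factorization of the density along a DAG, so models with feedback remain open.

## Appendix

### A.1 Proof of Lemma 2.1

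By (W1) and (W3), $\|h_c\|_\alpha\le R$, where $R=1+M+C\Delta^2$. Let $Z_c=\int e^{h_c}dx_c$, so that $|\log Z_c|\le R$.

Vary one parent coordinate $x$ over an interval of length $1/R$ containing a point $x_0$. Then
$$\frac{Z_c(x)}{Z_c(x_0)}=\int f_c(x_c\mid x_0)\,e^{h_c(x_c,x)-h_c(x_c,x_0)}\,dx_c .$$
This is an average of functions with values in $[1/e,e]$ and Hölder norm at most $B$ on the interval. So $\log Z_c$ has Hölder norm at most $B$ on every such interval, and hence on $[0,1]$. Thus $\|\log f_c\|_\alpha\le B$.

Each coordinate occurs in at most $\Delta+1$ mechanisms, so the joint log-density is $B$-Lipschitz in each coordinate. A bound on the ratio of two densities survives integration over other coordinates. This gives part 1 for marginals, and for conditionals by taking quotients.

A density on $[0,1]$ takes the value $1$ somewhere if it is continuous. If its logarithm is $B$-Lipschitz, it is therefore at least $e^{-B}$. It is also within a factor $e$ of its maximum on an interval of length $1/(2B)$, so the maximum is at most $2eB$. This gives part 2.

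The density $\pi$ of $X_a$ given $X_{-a}$ is proportional to the product of the mechanisms of $a$ and its children. These involve at most $\Delta^2$ other variables. We have $\|\log\pi\|_\alpha\le B$ and $\pi\le B$. Each derivative of $\pi$ is $\pi$ times a polynomial in the derivatives of $\log\pi$, so $\|\pi\|_\alpha\le B$. $\square$

### A.2 Proof of Lemma 2.2

For part 1, normalize $\|\varphi\|_{\rm Lip}=1$. By (W1) and (W2), the terms of its expansion with frequency above $N$ sum to at most $C/N$ in supremum norm. For a suitable $N\le CK$, the functional $\Lambda$ therefore has absolute value at least $1/(2K)$ on the sum of the remaining terms. The absolute coefficients of those terms total at most $C\log K\le CK$. One of their basis functions has the required property.

For part 2, let $F$ be the tent function with $F(x)=1$ and half-width $\rho=1/(C_1N)$. By (W1) and (W2), its coefficient at $\psi_m$ is at most $C\min(N_m\rho,\,1/(N_m\rho))$ in absolute value. At each frequency, at most $C$ basis functions are nonzero at $x$.

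If $C_1$ is large, the frequencies outside $(N,C_1^2N)$ contribute less than $1/2$ to $F(x)$. A bounded number of terms remain, all of them wavelets with bounded coefficients. One of these wavelets has absolute value at least $1/C$ at $x$. $\square$

### A.3 Proof of Lemma 3.8

We use Lueker's theorem [10], in the form stated in [5].

**Lueker's Theorem.** *There is an absolute constant $C$ with the following property. Let $0<\delta<1/3$, and let $n\ge C\log(1/\delta)$ variables be independent and uniform on $[-1,1]$. With probability at least $1-\delta$, every point of $[-1,1]$ is within $\delta$ of the sum of a subset of them.*

Steps 1 to 3 concern the tree of $Z$, and their conclusions hold with probability tending to one as $r\to\infty$. Every weight is at most $1$, and a squared coefficient has density at least $1/2$ on $(0,1)$.

*Step 1: many comparable weights.* For a vertex $i$ at depth $r-1$, $-\log w_i$ is a sum of $r-1$ independent, identically distributed variables with mean $2$. By the law of large numbers and Markov's inequality, at least half of these vertices have $w_i\ge e^{-2.1r}$.

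Divide them into dyadic classes. We obtain $\omega\in[e^{-2.1r},1]$ and a set $J$ of $m\ge9^r/(Cr)$ vertices with $\omega\le w_i<2\omega$. Since $\log9>2.1$, we have $m\omega\to\infty$.

Condition on the coefficients used so far. Call the first two leaves attached to each $i\in J$ its *pair*.

*Step 2: coarse approximation.* The third leaf attached to $i\in J$ has weight in $[\omega/8,\omega/4]$ with probability at least $1/32$, independently over $i$. Call these leaves *small*. Since $m\omega\to\infty$, their total weight $T_0$ is at least $1$.

Let $T$ be the total weight of all unpaired leaves. Every $x\in[0,T]$ is within $\omega/4$ of the weight of a set of unpaired leaves. To see this, add unpaired leaves that are not small until the remainder is at most $T_0$. The remainder stays nonnegative, because each weight is at most $1\le T_0$. Then add small leaves.

*Step 3: fine approximation.* Begin with the first leaf of every pair. Exchanging it for the second leaf at $i$ changes the sum by $d_i=w_i(a_{i2}^2-a_{i1}^2)$, where $a_{i1},a_{i2}$ are the two leaf coefficients.

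The $d_i$ are independent, with density at least $1/(16\omega)$ on $[-\omega/2,\omega/2]$. Each is therefore a mixture in which the uniform law on that interval has weight $1/16$. At least $m/32$ of them come from the uniform component. By Lueker's theorem, their subset sums approximate every point of the interval within $e^{-m/C}$.

Combining Steps 2 and 3 gives an interval $I$ of length $T$, every point of which is within $e^{-m/C}$ of some $\tau_Z(U)$. The interval lies between $0$ and the total weight of the tree.

*Step 4: the target lies in $I$.* Let $Q_j$ be the total weight at depth $j$ in either tree. Then
$$\mathbf EQ_j=3^j,\qquad\mathbf EQ_{j+1}^2=\tfrac95\,\mathbf EQ_j^2+8\cdot9^j,$$
so $\mathbf EQ_j^2\le2\cdot9^j$. The total weight of all third leaves has mean $3^{r-2}$, and it is at most $\min(T,Q_r)$.

Apply the Paley–Zygmund inequality in each of the two independent trees, and then Markov's inequality. With probability at least $1/C$, both $T$ and $\tau_Y$ are at least $3^r/C$, and both trees have total weight at most $C3^r$. On this event, $I/\tau_Y$ is an interval of length at least $1/C$ inside $[0,C]$.

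Finally, $\theta$ is independent of the trees. Given $R=|a_{YZ}/a_{XY}|$, it is uniform on $[-R,R]$, and $R\in[C,2C]$ with positive probability. So the density of $\theta$ is bounded below on $[0,C]$. Hence $\theta\tau_Y\in I$ with probability at least $1/C$. $\square$

## References

1. D. W. K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics* 199, 2017.
2. P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.
3. A. Cohen, I. Daubechies and P. Vial. Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* 1, 1993.
4. I. J. Cox, J. Kilian, F. T. Leighton and T. Shamoon. Secure spread spectrum watermarking for multimedia. *IEEE Transactions on Image Processing* 6, 1997.
5. A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale and L. Viennot. Revisiting the random subset sum problem. arXiv:2204.13929.
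6. M. Gao, Y. Wang and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689.
7. E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.
8. M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research* 8, 2007.
9. S. Lin, C. Uhler, B. Sturmfels and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics* 14, 2014.
10. G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms* 12, 1998.
11. C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
12. W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 2018.
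13. J. Ramsey, J. Zhang and P. Spirtes. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.
14. J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. *Biometrika* 90, 2003.
15. R. D. Shachter. Bayes-Ball: the rational pastime. *UAI*, 1998.
16. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM* 51, 2004.
17. P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.
18. P. Spirtes and J. Zhang. A uniformly consistent estimator of causal effects under the $k$-Triangle-Faithfulness assumption. *Statistical Science* 29, 2014.
19. C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41, 2013.
20. S. Wang. *Nonlinearity, Feedback and Uniform Consistency in Causal Structural Learning*. PhD thesis, Carnegie Mellon University, 2023. arXiv:2308.07520.
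21. S. Wang and P. Spirtes. A uniformly consistent estimator of non-Gaussian causal effects under the $k$-Triangle-Faithfulness assumption. *Conference on Causal Learning and Reasoning*, 2022.
22. J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *UAI*, 2003.
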